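# An existence trichotomy for equilibrium programming with arbitrary convex costs in the Hilbert space $L^2$

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study equilibrium problems in $L^2(0,1;\mathbb R^d)$ whose bifunction is the integral of a fixed smooth kernel, convex in its second argument, plus the convex costs of $n$ agents with bounded closed convex strategy sets. We prove that a solution exists for all costs and strategy sets if and only if every irreducible block of the associated vector field is monotone after a positive reweighting of the agents. Approximate solutions of every accuracy always exist if and only if every block either is monotone in this sense or has a weighted potential that is concave in the variables of negative weight. For the continuous-time Nash–Cournot model with $n\ge2$ companies and a smooth concave price $p$ with $p'<0$, the dividing line is $Xp''(X)/p'(X)\le 2(n+1)/(n-1)$. If this holds throughout the range of total output $X$, a weighted two-step extragradient method converges weakly to an equilibrium. Otherwise there are output bounds and convex quadratic costs, nonlocal in time, for which the market has no $\varepsilon$-equilibrium for some $\varepsilon>0$.

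*2020 Mathematics Subject Classification.* 47H05, 47J20, 47J25, 90C33, 91A10.

*Key words and phrases.* Equilibrium problem, pseudomonotone bifunction, nonexistence, two-step extragradient method, Nash–Cournot model.

## 1. INTRODUCTION

The equilibrium problem [6, 9] asks for a point $x$ of a convex set $C$ such that $f(x,y)\ge0$ for all $y\in C$. It contains variational inequalities, saddle point problems and Nash equilibria. In finite dimensions, continuity, convexity and compactness guarantee a solution. On a bounded closed convex subset of a Hilbert space one needs more. The usual additions are weak upper semicontinuity [9] or some form of generalized monotonicity [5, 8].

The same assumptions support the numerical methods. Lyashko and Semenov [15] extended Popov's two-step method [18] to pseudomonotone bifunctions. Yordsorn, Kumam and Rehman [23] added inertia and a half-space step, assuming pseudomonotonicity, weak upper semicontinuity and the existence of a solution. Their application is the Nash–Cournot electricity model of [19]. Its bifunction is not monotone, but it has an equivalent monotone form. This raises the question that motivates the present paper: which interaction laws can be treated in a Hilbert space for all convex costs, other than those that are monotone in disguise?

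Several negative results are known. Every noncompact closed convex set in a Banach space has a Lipschitz self-map without fixed points [14], and a specially designed Bayesian game has no approximate equilibria [22]. In these examples the interaction is chosen freely. For scalar divergence-form operators, pseudomonotonicity in the sense of Brézis forces monotonicity in the gradient [7]. This limits a hypothesis of the existence theory rather than existence itself. In finite dimensions, Harks [12] characterizes the congestion costs that give monotone operators. Hajiaghayi and Mahdavi [11] find sharp complexity thresholds for network Cournot competition, and [2, 3, 4] prove hardness of min-max problems. In those settings a solution always exists.

In this paper we fix an arbitrary smooth interaction that acts pointwise in time, and let the agents' convex costs and constraints vary. We show that exactly one of three cases occurs (Theorem 3.1).

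1. Every irreducible block of the interaction is monotone after a positive reweighting of the agents, as in Rosen [20]. Then solutions always exist.
2. Some block is not monotone, but every such block has a weighted potential that is concave in the variables of negative weight. Then approximate solutions always exist, while exact ones can fail to exist.
3. In all other cases, even approximate solutions can fail to exist.

The existence statements are standard, and our contribution is the two converses. They show that no notion of generalized monotonicity can handle a further interaction of this kind for all convex costs. They do not exclude the solvability of particular nonmonotone instances, and the costs in our counterexamples couple different times.

We use several earlier ideas. Lemma 3.6 adapts an example of Shkarin [21]. Lemma 3.7 is in the spirit of [22] and of the non-endogenous tree recursions in [1]. Lemma 3.9 carries the gate of Bernasconi and Castiglioni [3] to infinite dimensions, where it gives a smooth min-max problem with no approximate stationary point at a fixed accuracy. The copying device in Lemma 3.10 is from [13]. Lemma 3.12 uses a separation argument familiar from robust control [16], and Lemma 3.13 uses Kolmogorov's cycle criterion for reversibility.

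Section 2 collects definitions and known facts. Section 3 proves the classification. Section 4 applies it to the Nash–Cournot model of electricity markets, and Section 5 concludes.

## 2. PRELIMINARIES

Throughout, $C$ and $X$ are nonempty bounded closed convex subsets of real Hilbert spaces, and $K$ is a constant whose value may change. We write
$$\mathbb L=L^2(0,1),\qquad \mathbb B=\{s\in\mathbb L:|s|\le1\text{ a.e.}\}.$$
The *box* of any finite measure space is defined in the same way. By the isomorphism theorem for atomless standard measure spaces, the box of such a space, or a finite product of such boxes, can be identified with $\mathbb B$. This changes $L^q$ norms only by constant factors.

**Definition 2.1.** Let $f:C\times C\to\mathbb R$ and $\varepsilon\ge0$. A point $x\in C$ is an *$\varepsilon$-solution* if $f(x,y)\ge-\varepsilon$ for all $y\in C$. A $0$-solution is a *solution*.

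**Definition 2.2.** The bifunction $f$ is *monotone* if $f(x,y)+f(y,x)\le0$ for all $x,y\in C$. It is *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$.

**Definition 2.3.** The *gap* of an operator $\Phi$ on $X$ at $x\in X$ is $\sup_{x'\in X}\langle\Phi(x),x-x'\rangle$. We call $\Phi$ *unsolvable* on $X$ if its gap is positive everywhere, and *uniformly unsolvable* if its gap has a positive lower bound.

**Remark 2.1.** On a product, the gap is the sum of the nonnegative gaps of the factors. On a box, it is the integral of the pointwise gaps. If a bounded linear map $P$ sends $X'$ onto $X$, then the gap of $P^*\Phi P$ at $x'\in X'$ equals the gap of $\Phi$ at $Px'$.

**Lemma 2.1** ([5, 8, 9])**.** *Let $g:C\times C\to\mathbb R$ vanish on the diagonal and be convex and lower semicontinuous in its second argument. Suppose that either each $g(\cdot,y)$ is weakly upper semicontinuous, or $g$ is pseudomonotone and each $g(\cdot,y)$ is upper semicontinuous on segments. Then $g$ has a solution.*

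A square matrix is a *P-matrix* if all its principal minors are positive.

**Lemma 2.2** ([10])**.** *For a P-matrix $D$ there is $\mu>0$ such that $\max_j y_j(Dy)_j\ge\mu|y|^2$ for all $y$.*

**Lemma 2.3.** *Let $\mathcal G\subset\mathbb L$ be the closed span of a sequence of independent standard normal variables. A multiple $P$ of the orthogonal projection onto $\mathcal G$ maps $\mathbb B$ onto the closed unit ball of $\mathcal G$. This ball is bounded in $L^4$.*

*Proof.* The projection of $\mathbb B$ is convex and weakly compact, and its support function at $g\in\mathcal G$ is $\|g\|_{L^1}$. On $\mathcal G$, the $L^1$, $L^2$ and $L^4$ norms are proportional. □

## 3. A SOLVABILITY CRITERION FOR A CLASS OF EQUILIBRIUM PROBLEMS

We consider bifunctions of the form
$$f(x,y)=\int_0^1h(x(t),y(t))\,dt+c(y)-c(x),\qquad c(x)=\sum_{i=1}^nc_i(x_i).\tag{3.1}$$

**Assumption 1.**

- $A_1$. The set $U\subset\mathbb R^d$ is compact and convex with nonempty interior. Each coordinate $\alpha$ has an owner $o(\alpha)\in\{1,\dots,n\}$, and agent $i$ owns $d_i\ge1$ coordinates.
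- $A_2$. The kernel $h$ is $C^3$ near $U\times U$. For $\xi\in U$, $h(\xi,\xi)=0$ and $h(\xi,\cdot)$ is convex on $U$.
- $A_3$. Each $C_i\subset L^2(0,1;\mathbb R^{d_i})$ is nonempty, closed and convex, and every $x\in C=\prod_iC_i$ takes values in $U$ a.e.
- $A_4$. Each $c_i:C_i\to\mathbb R$ is convex and lower semicontinuous.

The data in $A_1$ and $A_2$ are fixed. An *instance* is a choice of the data in $A_3$ and $A_4$. An instance is *regular* if $C$ is given by pointwise lower and upper bounds that are step functions, and each $c_i$ is a convex function on the whole space with Lipschitz gradient.

Put $F(\xi)=\nabla_2h(\xi,\xi)$ and $J=DF$. The map $F$ acts pointwise on functions. Draw an arrow $i\to j$ if $J_{\alpha\beta}\not\equiv0$ on $U$ for some $\alpha,\beta$ owned by $i,j$, respectively. The strongly connected components of this graph are the *blocks*. For a set $B$ of agents, $F_B$ and $J_B$ denote the subvector and principal submatrix on their coordinates. For weights $r_i$, put $R=\operatorname{diag}(r_{o(\alpha)})$.

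**Definition 3.4.** A block $B$ is

1. *monotone* if there are weights $r_i>0$ such that $\langle RJ_B(\xi)v,v\rangle\ge0$ for all $\xi\in U$ and all $v$;
2. *potential* if there are weights $r_i\ne0$ such that $RJ_B(\xi)$ is symmetric for all $\xi\in U$;
3. *one-sided potential* if the weights in (2) can be chosen so that the principal submatrix of $RJ_B(\xi)$ on $B^-=\{i:r_i<0\}$ is negative semidefinite for all $\xi\in U$. The set $B^-$ may be empty.

### 3.1. Existence

**Lemma 3.4.** *A point $x\in C$ solves (3.1) if and only if*
$$\langle F_i(x),y_i-x_i\rangle+c_i(y_i)-c_i(x_i)\ge-\eta\qquad\text{for all }y_i\in C_i\tag{3.2}$$
*holds for every $i$ with $\eta=0$. If (3.2) holds for every $i$ with $\eta=\varepsilon/n$, then $x$ is an $\varepsilon$-solution. In a regular instance, the gap of $F+\nabla c$ at an $\varepsilon$-solution is at most $K\sqrt\varepsilon$ for $0\le\varepsilon\le1$.*

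*Proof.* By $A_2$,
$$0\le\int_0^1h(x,y)\,dt-\langle F(x),y-x\rangle\le K\|y-x\|^2.$$
The left inequality gives both sufficiency statements. For necessity, apply the right inequality at $x+\tau(y-x)$, use convexity of $c$, divide by $\tau$ and let $\tau\to0$. In a regular instance the same substitution bounds the gap by $\varepsilon/\tau+K\tau$ for all $\tau\in(0,1]$. □

The next lemma is standard. Compare [17] for the case $B^-=\emptyset$.

**Lemma 3.5.** *If every block is monotone, every instance has a solution. If every block is monotone or one-sided potential, every instance has an $\varepsilon$-solution for each $\varepsilon>0$.*

*Proof.* Order the blocks so that no arrow points to a later block. Then $F_B$ is unaffected by the strategies of later blocks. It therefore suffices to achieve (3.2) within one block $B$, with all other strategies fixed.

If $B$ is monotone, apply Lemma 2.1 to the monotone bifunction
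$$g(x,y)=\langle RF_B(x),y-x\rangle+\sum_{i\in B}r_i\big(c_i(y_i)-c_i(x_i)\big).\tag{3.3}$$

Let $B$ be one-sided potential. Split $x=(x_+,x_-)$ by the signs of the weights, and let $c_\pm$ be the sum of $|r_i|c_i$ over the corresponding agents. By symmetry of $RJ_B$, line integrals of $\Phi=RF_B$ define a bounded potential $\Pi$, which is concave in $x_-$. For $0<\eta\le1$ put
$$\Psi(x_+)=\max_{x_-}\Big\{\Pi(x_+,x_-)-c_-(x_-)-\frac\eta2\|x_-\|^2\Big\}.$$
The unique maximizer $m(x_+)$ satisfies (3.2) for $i\in B^-$ with error $K\eta$. Adding the optimality conditions at two points shows that $m$ is $K/\eta$-Lipschitz.

Let $x_+$ minimize $\Psi+c_+$ to within $\eta^3$, and put $x^\tau=x_++\tau(y_+-x_+)$. Then
$$\begin{aligned}-\eta^3&\le\Pi(x^\tau,m(x^\tau))-\Pi(x_+,m(x^\tau))+\tau\big(c_+(y_+)-c_+(x_+)\big)\\&\le\tau\big[\langle\Phi_+(x_+,m(x_+)),y_+-x_+\rangle+c_+(y_+)-c_+(x_+)\big]+K\tau^2/\eta.\end{aligned}$$
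Taking $\tau=\eta^2$ gives (3.2) for the remaining agents with error $K\eta$. □

### 3.2. Three problems without solutions

**Lemma 3.6.** *There is a continuous quadratic function $\psi$ on $\mathbb L$ such that $\nabla\psi$ is unsolvable on $\mathbb B$.*

*Proof.* On the unit ball of $\mathbb L$ consider
$$\Psi(z)=-\frac12\int_0^1\big(tz(t)^2+(1-t)z(t)\big)\,dt.$$
If the gap of $\nabla\Psi$ vanishes at $z$, then $(\mu-t)z(t)=(1-t)/2$ for some $\mu\ge0$, and $\mu=0$ unless $\|z\|=1$. If $\mu<1$, then $z\notin L^2$. If $\mu\ge1$, then $|z|\le1/2$, which forces $\mu=0$. Hence $\nabla\Psi$ is unsolvable on the ball. Transfer $\Psi$ to $\mathcal G$ by a linear isometry and put $\psi=\Psi\circ P$. Lemma 2.3 and Remark 2.1 finish the proof. □

Label the vertices of the infinite rooted ternary tree independently. Each label consists of three uniform signs and a number uniform on $[-\frac12,\frac12]$, all four independent. Let $(\Omega,\mathbb P)$ be the space of labellings, $(\zeta_1,\zeta_2,\zeta_3,\theta)$ the root label, and $T_j\omega\in\Omega$ the labelled subtree at the $j$th child. The root label and $T_1,T_2,T_3$ are independent, and each $T_j$ preserves $\mathbb P$. The polynomial
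$$M(a,b,c)=\tfrac12(a+b+c-abc)$$
is the majority function on $\{\pm1\}^3$. On $[-1,1]^3$, it and its first partial derivatives are bounded by $1$ in absolute value.

**Lemma 3.7.** *Let $w:\Omega\to\{\pm1\}$ be measurable and put $\tilde w=M(\zeta_1w\circ T_1,\zeta_2w\circ T_2,\zeta_3w\circ T_3)$. Then $\mathbb P(w\ne\tilde w)>2^{-10}$.*

*Proof.* Otherwise $\|w-\tilde w\|\le1/16$. Let $w_k$ and $\tilde w_k$ be the conditional expectations given the labels at depth less than $k$. Since $\mathbb E\tilde w=0$, we have $\|w_0\|\le1/16$. Independence and multilinearity give
$$\tilde w_{k+1}=M(\zeta_1w_k\circ T_1,\zeta_2w_k\circ T_2,\zeta_3w_k\circ T_3).$$
The signs make the four terms of this expression orthogonal, so
$$\|\tilde w_{k+1}\|^2=\tfrac14\big(3\|w_k\|^2+\|w_k\|^6\big).$$
Thus $\|w_k\|\le\frac12$ implies $\|w_{k+1}\|\le\frac7{16}+\frac1{16}=\frac12$. But martingale convergence gives $\|w_k\|\to\|w\|=1$. □

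**Lemma 3.8.** *Put $Az=-\sum_{j=1}^3\zeta_j\,z\circ T_j$ and $G(z)=Az-\theta$. On the box of $\Omega$, the gap of $G$ is at least $g_0=2^{-30}$.*

*Proof.* Let $\ell=-G(z)$ and $w=\operatorname{sign}\ell$. The gap is $g=\mathbb E(|\ell|\,|w-z|)$. Since $\theta$ is independent of $Az$, we have $\mathbb P(|\ell|\le\tau)\le2\tau$. Hence
$$\mathbb E|w-z|\le\inf_{\tau>0}(g/\tau+4\tau)=4\sqrt g.$$
The sum $\sum_j\zeta_jw\circ T_j$ has sign $\tilde w$ and absolute value at least $1$. So $w=\tilde w$ whenever $\sum_j|w-z|\circ T_j<\frac12$. Markov's inequality and Lemma 3.7 give $2^{-10}<24\sqrt g$. □

**Lemma 3.9.** *There are a box $X$ in a space $\mathcal H=L^2$ and a function $\Theta$ on $\mathcal H\times\mathcal H$, with bounded Lipschitz gradient, such that $(\nabla_x\Theta,-\nabla_y\Theta)$ is uniformly unsolvable on $X\times X$.*

*Proof.* Put $a=g_0^2/512$. Choose $0<\tau\le a/4$ and then $\Lambda>1$ so that
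$$\frac{6\tau}a+\frac{132(1+\log\Lambda)}{\tau(\Lambda-1)}\le2^{-13}.\tag{3.4}$$
Give $I=[-\Lambda,\Lambda]$ Lebesgue measure, and let $X$ be the box of $\Omega\times I\times\Omega$. We regard $x\in X$ as a function $x(\omega,\mu)$ with values in the box of the last factor. Norms and inner products below refer to that factor. In particular, $\|A\|\le3$, $\|G(x)\|\le4$, and $z=x-y$ satisfies $\|z\|\le2$.

Let $\chi:\mathbb R\to[-1,1]$ be smooth, equal to the sign function outside $(-1,1)$, and satisfy $|\chi'|\le2$. Define the following functions of $\omega$:
$$D=\int_I\|z\|^2d\mu,\qquad H=\int_I\langle G(x),z\rangle\,d\mu,$$
$$\beta_j=\chi\Big(\frac{D\circ T_j-a(1+\theta)}\tau\Big),\qquad\sigma=\frac{1+M(\zeta_1\beta_1,\zeta_2\beta_2,\zeta_3\beta_3)}2\in[0,1].$$
Put
$$\Theta(x,y)=\mathbb E\Big[\sigma H+\int_I\mu\|z\|^2d\mu\Big].$$
The integrand is a smooth function of the values of $x,y$ at $\omega,T_1\omega,T_2\omega,T_3\omega$, which lie in $L^2(I\times\Omega)$. It and its first two derivatives are bounded on bounded sets, uniformly in the root label. Multiply it by a smooth cutoff of the squared norm of these values, equal to $1$ near all values that occur on $X\times X$. This extends $\Theta$ to the whole space with a bounded Lipschitz gradient.

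On $X\times X$,
$$\nabla_x\Theta=\sigma(G(x)+A^*z)+\nu z,\qquad-\nabla_y\Theta=\sigma G(x)+\nu z,\qquad\nu=2(\mu+\Delta(\omega)).$$
Here $\Delta=\sum_j\Delta_j$, where $\Delta_j\circ T_j=\mathbb E[H\,\partial_j\sigma\mid T_j]$ and $\partial_j\sigma$ is the derivative of $\sigma$ with respect to $D\circ T_j$. Since $|\partial_j\sigma|\le1/\tau$, we have $\mathbb E|\Delta|\le3\,\mathbb E|H|/\tau$.

Suppose that the gap at $(x,y)$ is $\varepsilon\le1$. Let $e(\omega,\mu)\ge0$ be the gap in the last factor, and put $\bar e=\int_Ie\,d\mu$. Then $\mathbb E\bar e=\varepsilon$. Testing the $x$-component with $y$ and the $y$-component with $x$ gives
$$|\nu|\,\|z\|^2\le e+10\sigma\|z\|.\tag{3.5}$$
Hence $\|z\|\le\min\{2,11/|\nu|\}+e$. Integrating, we obtain $|H|\le4(4+11\log\Lambda+\bar e)$, and therefore
$$\mathbb E|\Delta|\le132(1+\log\Lambda)/\tau.$$

Let $\Omega_0$ be the event that all $\beta_j\in\{\pm1\}$, $|\Delta|\le\Lambda-1$ and $\bar e\le(a/16)^2$. Since $\theta$ is independent of $D\circ T_j$, we have $\mathbb P(|\beta_j|<1)\le2\tau/a$. By (3.4) and Markov's inequality,
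$$\mathbb P(\Omega\setminus\Omega_0)\le2^{-13}+256\varepsilon/a^2.$$
On $\Omega_0$ there are two cases.

- If $\sigma=0$, apply (3.5) outside the set $\{\mu:|\nu|\le b\}$, whose measure is at most $b$. This gives $D\le\inf_{b>0}(4b+\bar e/b)=4\sqrt{\bar e}\le a/4$.
- If $\sigma=1$, Lemma 3.8 and the $x$-component of the gap give $g_0\le e+8\|z\|$ wherever $|\nu|\le1$. These values of $\mu$ form an interval of length $1$ in $I$. Thus $g_0\le\bar e+8\sqrt D$, and so $D\ge2a$.

Define $w=1$ where $D\ge a$ and $w=-1$ elsewhere. On $\Omega_0$ we have $w=2\sigma-1$. If $T_j\omega\in\Omega_0$, then $\beta_j(\omega)=w(T_j\omega)$. Hence $w(\omega)=\tilde w(\omega)$ whenever $\omega$ and all $T_j\omega$ lie in $\Omega_0$. Lemma 3.7 gives
$$2^{-10}<4\big(2^{-13}+256\varepsilon/a^2\big),$$
so $\varepsilon>2^{-21}a^2$. □

**Lemma 3.10.** *There are functions $\psi_1,\psi_2$ on $\mathbb L$ with Lipschitz gradients, and bounded linear operators $W_1,W_2$ on $\mathbb L$ that map $\mathbb B$ into bounded subsets of $L^4$, such that*
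$$(s_1,s_2)\mapsto\big(\nabla\psi_1(s_1)+W_1^*W_2s_2,\ \nabla\psi_2(s_2)-W_2^*W_1s_1\big)\tag{3.6}$$
*is uniformly unsolvable on $\mathbb B\times\mathbb B$.*

*Proof.* Take $\Theta$ and $X$ from Lemma 3.9, with $\|\nabla\Theta\|\le K_0$. Let $q$ and $\lambda$ range over the centered balls of $\mathcal H$ with radii $1+3\sup_X\|\cdot\|$ and $K_0+1$. Consider
$$\Theta(x,q)+\langle\lambda,q\rangle-\langle\lambda,y\rangle,\qquad x,y\in X,$$
with minimizing variables $(x,q)$ and maximizing variables $(y,\lambda)$.

Suppose that the gap of its min-max operator is $e\le\frac12$. The $\lambda$-component, and the $q$-component tested with $y$, give
$$(K_0+1)\|q-y\|\le e+\langle\lambda,q-y\rangle\le2e+K_0\|q-y\|.$$
Thus $\|q-y\|\le2e$. For $y'\in X$, test the $q$-component with $q-(y'-y)$ and the $y$-component with $y'$. Adding gives $\langle\nabla_2\Theta(x,q),y'-y\rangle\le2e$. Together with the $x$-component and Lipschitz continuity, this bounds the gap of Lemma 3.9 at $(x,y)$ by $Ke$. Hence $e$ is bounded away from zero.

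Identify $\mathcal H$ isometrically with $\mathcal G$, and parametrize both balls by $\mathbb B$ using Lemma 2.3. Each of the two groups of variables then ranges over a product of boxes, which we identify with $\mathbb B$. Take $\psi_1=\Theta(x,q)$, $\psi_2=\langle\lambda,y\rangle$, $W_1s_1=q$ and $W_2s_2=\lambda$. □

### 3.3. Realization with a prescribed kernel

A *scheme* consists of points $\xi^1,\dots,\xi^m\in\operatorname{int}U$ and a set $V$ of pairs $(\alpha,l)$, called variables, with $1\le l\le m$. The owner of $(\alpha,l)$ is $o(\alpha)$. For small $v\in\mathbb R^V$, let $v^l\in\mathbb R^d$ have entries $v_{(\alpha,l)}$, taken to be zero outside $V$. Put
$$F^V(v)_{(\alpha,l)}=F_\alpha(\xi^l+v^l)-F_\alpha(\xi^l),\qquad J^V=DF^V(0).$$

An *admissible matrix* has the form $J^V+Q$, where $Q$ is symmetric, positive semidefinite, and zero between variables with different owners. Principal submatrices and direct sums of admissible matrices are admissible. An *admissible cost* on $\mathbb L^V$ is a sum of convex functions with Lipschitz gradients, each involving the variables of a single agent.

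**Lemma 3.11.** *Let $k$ be an admissible cost. Let $\rho_j>0$ be so small that all $\xi^l+v^l$ lie in $U$ when $|v_j|\le\rho_j$ for $j\in V$. If $F^V+\nabla k$ is unsolvable on $\prod_j\rho_j\mathbb B$, some regular instance has no solution. If it is uniformly unsolvable, that instance has no $\varepsilon$-solution for some $\varepsilon>0$. Its costs are quadratic if $k$ is quadratic.*

*Proof.* Divide $(0,1)$ into $m$ equal intervals and identify each with $(0,1)$. On the $l$th interval write $x=\xi^l+v^l$. Impose $|v_j|\le\rho_j$ for $j\in V$ and $v_j=0$ otherwise. Put
$$c(x)=\frac1m\Big(k(v)-\sum_{(\alpha,l)\in V}F_\alpha(\xi^l)\int_0^1v_{(\alpha,l)}\Big).$$
The gap of $F+\nabla c$ at $x$ is $1/m$ times the gap of $F^V+\nabla k$ at $v$. Now apply Lemma 3.4. □

We say that an agent *has a port* if it owns a variable of an admissible matrix with the following two properties. Deleting this variable, called the port, leaves a P-matrix, possibly empty. The Schur complement of that P-matrix is a negative number $-\gamma$.

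**Lemma 3.12.** *(i) If an admissible matrix has a negative eigenvalue, the owner of one of its variables has a port. (ii) Every nonmonotone block $B$ contains an agent with a port.*

*Proof.* (i) Add a small positive multiple of the identity to obtain an admissible matrix $N$ that has a negative eigenvalue and no zero principal minor. The monic polynomial $\det(N+\lambda I)$ has a positive root, and its coefficients are sums of principal minors. So some principal minor is negative. Take a minimal principal submatrix with negative determinant. All its proper principal minors are positive, so any of its variables is a port.

(ii) Consider the convex cone generated by the vectors
$$\big(\langle v_i,(J_B(\xi)v)_i\rangle\big)_{i\in B},\qquad\xi\in\operatorname{int}U.$$
Suppose that it misses the open negative orthant. Separation gives $r\ge0$, $r\ne0$, with $\langle RJ_B(\xi)v,v\rangle\ge0$ for all $\xi\in U$ and all $v$. If $r_{o(\alpha)}>0=r_{o(\beta)}$, the vectors $v=e_\alpha+\tau e_\beta$, $\tau\in\mathbb R$, force $J_{\alpha\beta}\equiv0$. Strong connectivity therefore gives $r>0$, so $B$ is monotone, a contradiction.

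Hence there are a scheme, with variables owned by $B$, and $v\in\mathbb R^V$ such that $\langle v_i,(J^Vv)_i\rangle<0$ for every $i\in B$. For small $\tau>0$, the vectors $b_i=-(J^Vv)_i-\tau v_i$ satisfy $\langle b_i,v_i\rangle>0$. Let $Q$ have diagonal blocks $b_ib_i^T/\langle b_i,v_i\rangle$. Then $(J^V+Q)v=-\tau v$, and (i) applies. □

Within a block $B$, a *link* from $o(\alpha)$ to $o(\beta)$ is a triple $(\xi,\alpha,\beta)$ with $\xi\in\operatorname{int}U$ and $\alpha\ne\beta$. A *walk* is a sequence of links, each starting at the agent where the preceding one ends. Its *weights* are the products $\pi=\prod J_{\alpha\beta}(\xi)$ and $\pi'=\prod J_{\beta\alpha}(\xi)$ over its links. Reversing a walk exchanges its weights.

**Lemma 3.13.** *(i) If $B$ is not potential, then at each $i_0\in B$ there is a closed walk with $\pi\ne\pi'$.*

*(ii) For each nonempty walk from $i_1$ to $i_2$ there is an admissible P-matrix $T=J^V+Q$, with $Q-I$ positive semidefinite, that has distinct variables $u,u'$ owned by $i_1,i_2$ and satisfies*
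$$(T^{-1})_{uu'}=-\pi/\det T,\qquad(T^{-1})_{u'u}=-\pi'/\det T.$$

*Proof.* (i) Suppose that all closed walks at $i_0$ have equal weights. For each $j\in B$ choose a walk from $i_0$ to $j$ with $\pi_j\ne0$. Closing it by a walk with nonzero first weight shows that $\pi_j'\ne0$. Put $r_j=\pi_j/\pi'_j$.

Given a link from $i$ to $j$, follow the chosen walk to $i$, then the link, then the reverse of the chosen walk to $j$. Equality of the weights reads $r_iJ_{\alpha\beta}(\xi)=r_jJ_{\beta\alpha}(\xi)$. Thus $B$ is potential.

(ii) For the links $(\xi^l,\alpha_l,\beta_l)$, $1\le l\le m$, order the variables as
$$u=(\alpha_1,1),\ (\beta_1,1),\ \dots,\ (\alpha_m,m),\ (\beta_m,m)=u'.$$
Let $Q$ have a large diagonal, entries $1$ between $(\beta_l,l)$ and $(\alpha_{l+1},l+1)$, and no other entries. Then $T$ is tridiagonal and strictly diagonally dominant with positive diagonal, so it is a P-matrix. Its size is even, and the cofactor formula gives the two corner entries of $T^{-1}$. □

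**Lemma 3.14.** *If some agent has a port, some regular instance has no solution.*

*Proof.* Let $J^V+Q$ be the matrix in question, and write $v=(s,y)$, where $s$ is the port. Put $(g_1,g_2)(v)=F^V(v)+Qv$. By Lemma 2.2, on a small cube $|v|_\infty\le\rho$ we have
$$\max_j\big(g_2(s,y)-g_2(s,y')\big)_j(y-y')_j>0\qquad(y\ne y').$$
So for each $s$, the gap of $g_2(s,\cdot)$ on $\{|y|_\infty\le\rho\}$ vanishes at no more than one point.

For small $\delta\le\rho$, the implicit function theorem gives this point as a $C^2$ function $Y(s)$ on $[-\delta,\delta]$, with $g_2(s,Y(s))=0$. The function $\varphi(s)=g_1(s,Y(s))$ has $\varphi'(0)=-\gamma$. Decrease $\delta$ so that $\varphi'\le-\gamma/2$. Then there is a convex $k_0:\mathbb R\to\mathbb R$ whose derivative is Lipschitz and equals $-\varphi(s)-\gamma s/2$ on $[-\delta,\delta]$.

Take $\psi$ from Lemma 3.6. For small $\kappa>0$ the cost
$$k(v)=\tfrac12\langle Qv,v\rangle+\int_0^1k_0(s)+\tfrac\gamma4\|s\|^2+\kappa\delta^2\psi(s/\delta)$$
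is admissible. Impose $|s|\le\delta$ and $|y_j|\le\rho$. If the gap of $F^V+\nabla k$ vanishes, then $y=Y(s)$ a.e., and the port component equals $\kappa\delta\nabla\psi(s/\delta)$. This contradicts Lemma 3.6. Now apply Lemma 3.11. □

**Lemma 3.15.** *Let $i_1,i_2$ have ports, and let a nonempty walk from $i_1$ to $i_2$ have weights $\pi,\pi'$. Put $S=\mathbb B$ if $i_1=i_2$, and $S=\mathbb B\times\mathbb B$ otherwise. On the space containing $S$, let $\psi$ have a Lipschitz gradient, and let $W_1,W_2$ be bounded linear maps into $\mathbb L$ that send $S$ into bounded subsets of $L^4$. If $i_1\ne i_2$, assume that $W_l$ depends only on $s_l$ and that $\psi=\psi_1(s_1)+\psi_2(s_2)$. Suppose that*
$$\Phi=\pi W_1^*W_2+\pi'W_2^*W_1+\nabla\psi$$
*is uniformly unsolvable on $S$. Then some regular instance has no $\varepsilon$-solution for some $\varepsilon>0$. Its costs are quadratic if $\psi$ is quadratic.*

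*Proof.* Let $J^V+Q$ be the direct sum of the one or two matrices containing the ports and the matrix $T$ of Lemma 3.13. Write $v=(s,y)$, where $s$ consists of the ports. The submatrix $D$ on $y$ is a P-matrix. Let $\Gamma$ be the diagonal matrix of the numbers $\gamma$, and put $H=T^{-1}$ and $\kappa=\sigma^2/\det T$. Define
$$\begin{aligned}k(v)={}&\tfrac12\langle Qv,v\rangle+\sigma\langle u,W_1s\rangle+\sigma\langle u',W_2s\rangle+\tfrac12\langle\Gamma s,s\rangle\\&+\tfrac{\sigma^2}2\big(H_{uu}\|W_1s\|^2+H_{u'u'}\|W_2s\|^2\big)+\kappa\psi(s).\end{aligned}$$
The form $\langle Qv,v\rangle-\|u\|^2-\|u'\|^2$ is positive semidefinite. After completing the squares in $u$ and $u'$, what remains is $\frac12\langle\Gamma s,s\rangle$ plus a function of $s$ whose gradient is $O(\sigma^2)$-Lipschitz. No term mixes different owners. So $k$ is admissible for a small $\sigma>0$, which we fix.

Consider $G_0=J^V+\nabla k$. Its $y$-component is $D(y-y^*)$, where $y^*$ depends linearly on $s$ and is bounded in $L^4$ for $s\in S$. The $u$- and $u'$-coordinates of $y^*$ are
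$$-\sigma(H_{uu}W_1s+H_{uu'}W_2s),\qquad-\sigma(H_{u'u}W_1s+H_{u'u'}W_2s).$$
At $y=y^*$, the matrices containing the ports contribute their Schur complement $-\Gamma s$ to the $s$-component of $G_0$. That component is therefore
$$-\sigma^2H_{uu'}W_1^*W_2s-\sigma^2H_{u'u}W_2^*W_1s+\kappa\nabla\psi(s)=\kappa\Phi(s).$$
For general $y$ it differs from $\kappa\Phi(s)$ by at most $K\|y-y^*\|$.

Let $X_\rho=\{s\in S,\ |y_j|\le\rho\}$. Let $e$ be the gap of $G_0$ at a point of $X_\rho$, and $e(t)$ the pointwise gap. Truncate the coordinates of $y^*$ to $[-\rho,\rho]$ to obtain $\bar y$. Since $|y_j^*-\bar y_j|\le|y_j^*|^2/\rho$, we have $\|y^*-\bar y\|\le K/\rho$. Moreover, $(D(y-y^*))_j(y-\bar y)_j\le e(t)$ for each $j$. Lemma 2.2 gives
$$\mu|y-\bar y|^2\le e(t)+K|y^*-\bar y|\,|y-\bar y|\quad\text{a.e.}$$
Hence $\|y-y^*\|\le K(\sqrt e+1/\rho)$, with $K$ independent of $\rho$. If $g_1>0$ is a lower bound for the gap of $\Phi$, then
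$$\kappa g_1\le e+K(\sqrt e+1/\rho).$$
So $G_0$ is uniformly unsolvable on $X_\rho$ for a large $\rho$, which we fix.

Finally, put $k_\delta(v)=\delta^2k(v/\delta)$. Uniformly for $z\in X_\rho$,
$$(F^V+\nabla k_\delta)(\delta z)=\delta G_0(z)+O(\delta^2).$$
Thus $F^V+\nabla k_\delta$ is uniformly unsolvable on $\delta X_\rho$ for small $\delta$. Lemma 3.11 completes the proof. □

### 3.4. The main result

**Theorem 3.1.** *Let the kernel satisfy $A_1$ and $A_2$.*

*(a) Every instance has a solution if and only if every block is monotone.*

*(b) Every instance has an $\varepsilon$-solution for each $\varepsilon>0$ if and only if every block is monotone or one-sided potential.*

*When either criterion fails, the counterexample can be taken regular. If some block is neither monotone nor potential, the counterexample in (b) can also be taken to have quadratic costs.*

*Proof.* Sufficiency in both parts is Lemma 3.5. Necessity in (a) follows from Lemmas 3.12(ii) and 3.14. For (b), let $B$ be neither monotone nor one-sided potential.

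*Case 1: $B$ is not potential.* Some $i_0\in B$ has a port, and there is a closed walk at $i_0$ with $\pi\ne\pi'$. Identify $\Omega$ with $(0,1)$, and apply Lemma 3.15 with
$$W_1=I,\qquad W_2=\frac A{\pi-\pi'},\qquad\psi(s)=-\frac{\pi'}{\pi-\pi'}\langle As,s\rangle-\langle\theta,s\rangle.$$
Here $A\mathbb B\subset3\mathbb B$ and $\psi$ is quadratic. We obtain $\Phi(s)=As-\theta$, which is uniformly unsolvable by Lemma 3.8.

*Case 2: $B$ is potential, with weights $r$.* Put $B^\pm=\{i:\pm r_i>0\}$. Neither $r$ nor $-r$ satisfies Definition 3.4(3). So each of the symmetric matrices $|R|J_{B^\pm}$ has a negative eigenvalue at some interior point of $U$. The same holds for $J_{B^\pm}$, which is similar to a matrix congruent to $|R|J_{B^\pm}$. By Lemma 3.12(i), some $i_1\in B^+$ and some $i_2\in B^-$ have ports.

Choose a walk from $i_1$ to $i_2$ with $\pi\ne0$. Symmetry of $RJ_B$ gives $\pi'/\pi=r_{i_1}/r_{i_2}<0$. Take the data of Lemma 3.10, replace $W_2$ by $W_2/\pi$, and put $\psi=\psi_1-(\pi'/\pi)\psi_2$. Then $\Phi$ is the operator (3.6) with its second component multiplied by $-\pi'/\pi>0$. It is uniformly unsolvable by Remark 2.1, and Lemma 3.15 applies. □

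**Note.** For $n=1$ the weights play no role. The theorem then gives a converse of the existence theorem for monotone variational inequalities.

**Corollary 3.1.** *Let $n=1$, let $F$ be $C^3$ near $U$, and let $h(\xi,\eta)=\langle F(\xi),\eta-\xi\rangle$. Every instance has a solution if and only if $F$ is monotone on $U$. Every instance has $\varepsilon$-solutions for all $\varepsilon>0$ if and only if $F$ is monotone or is a gradient on $\operatorname{int}U$.*

**Corollary 3.2.** *Let the kernel satisfy $A_1$ and $A_2$ and have a single block. The following are equivalent.*

1. *The block is monotone.*
2. *Every instance has the same solutions as some bifunction $g$ on $C$ that satisfies the hypotheses of Lemma 2.1.*

*In that case $g$ can be taken as in (3.3). If $L>0$ is a Lipschitz constant of $RF$, $0<\lambda<1/(3L)$ and $x_0,y_0\in C$, then the two-step iterates*
$$x_{k+1}=\arg\min_{y\in C}\big\{\lambda g(y_k,y)+\tfrac12\|y-x_k\|^2\big\},\quad y_{k+1}=\arg\min_{y\in C}\big\{\lambda g(y_k,y)+\tfrac12\|y-x_{k+1}\|^2\big\}\tag{3.7}$$
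*converge weakly to a solution.*

*Proof.* Statement (2) implies (1) by Lemma 2.1 and Theorem 3.1(a). The converse follows from Lemma 3.4.

Convergence follows by the usual argument. For a solution $x^*$ put $E_k=\|x_k-x^*\|^2+2\lambda L\|x_k-y_{k-1}\|^2$. The estimate of [15], which needs only the two proximal inequalities, monotonicity and the Lipschitz bound, gives
$$E_{k+1}\le E_k-(1-3\lambda L)\big(\|x_k-y_k\|^2+\|x_{k+1}-y_k\|^2\big)\qquad(k\ge1).$$
So both differences tend to zero, and $\|x_k-x^*\|$ converges. The proximal inequality and monotonicity then give $\limsup_kg(y,x_{k+1})\le0$ for every $y\in C$.

A weak cluster point $\bar x$ therefore satisfies $g(y,\bar x)\le0$ for all $y$. Substitute $y=\bar x+\tau(z-\bar x)$, use convexity of the costs, divide by $\tau$ and let $\tau\to0$. This shows that $\bar x$ is a solution. Opial's lemma [23, Lemma 2.4] completes the proof. □

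## 4. NASH–COURNOT MODEL OF ELECTRICITY MARKETS

We consider a continuous-time version of the model in [19, 23], with a nonlinear price. Each of $n\ge2$ companies chooses an output schedule $x_i\in C_i\subset\mathbb L$ and earns
$$\int_0^1x_i(t)\,p\Big(\sum_jx_j(t)\Big)dt-c_i(x_i).$$
In this section $X$ denotes total output. We assume that $p\in C^3(\mathbb R)$ and that
$$p'(X)<0,\qquad e(X):=\frac{Xp''(X)}{p'(X)}\ge-2\qquad(X>0).\tag{4.1}$$
The second condition says that each company's revenue is concave in its own output. It holds whenever $p$ is concave on $(0,\infty)$.

Fix $\bar X>0$. The game has the form (3.1), with
$$U=\Big\{\xi\ge0:\ X=\sum_i\xi_i\le\bar X\Big\},\qquad h(\xi,\eta)=\sum_i\big[\xi_ip(X)-\eta_ip(X-\xi_i+\eta_i)\big].$$
An $\varepsilon$-solution is a profile at which the companies' possible gains from unilateral deviations total at most $\varepsilon$.

**Theorem 4.2.** *Assume (4.1).*

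*(a) If $e(X)\le\frac{2(n+1)}{n-1}$ on $(0,\bar X]$, then every instance has a Nash–Cournot equilibrium. With equal weights and $0<\lambda<1/(3L)$, the iterates (3.7) converge weakly to one.*

*(b) Otherwise there are piecewise constant output bounds, continuous convex quadratic costs and $\varepsilon>0$ such that, at every feasible profile, some company can gain more than $\varepsilon$ by deviating.*

*Proof.* The monotonicity test is elementary, and we claim no novelty for it (compare [11, 12]). For $X>0$,
$$J(\xi)=-p'(X)\big(I+a\mathbf 1^T\big),\qquad a_i=1+e(X)\xi_i/X.$$
There is a single block. Averaging weights over all permutations shows that it is monotone if and only if it is monotone with equal weights.

For fixed $X$, the matrix $J$ is affine in $\xi$. So it suffices to test the vertices, where $a=(1+e,1,\dots,1)$ up to order. The least eigenvalue of the symmetric part of $I+a\mathbf 1^T$ is $1+\frac12(\langle a,\mathbf 1\rangle-\sqrt n\,|a|)$. It is nonnegative exactly when $n(e^2+2e+n)\le(n+2+e)^2$, that is,
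$$(e+2)\big((n-1)e-2(n+1)\big)\le0.$$
Part (a) now follows from Theorem 3.1 and Corollary 3.2.

In case (b), the block is not monotone. Fix $X$ with $e=e(X)>2(n+1)/(n-1)$. Symmetry of $RJ$ at $(X,0,\dots,0)$ and $(0,X,0,\dots,0)$ would give
$$r_1(1+e)=r_2,\qquad r_2(1+e)=r_1.$$
These equations have no nonzero solution. So the block is not potential, and the last statement of Theorem 3.1 applies. □

For $p(X)=p_0-X^s$ with a positive integer $s$, the criterion is $s\le(3n+1)/(n-1)$. Table 1 lists the resulting degrees. With three companies, as in [23], degree $5$ always admits an equilibrium, while degree $6$ may admit no approximate one.

TABLE 1. The largest degree for which every instance has an equilibrium

| $n$ | 2 | 3 | 4 | 5 | $\ge6$ |
|---|---|---|---|---|---|
| $s$ | 7 | 5 | 4 | 4 | 3 |

**Remark 4.2.** In part (b) one can instead use the constant bounds $0\le x_i(t)\le\bar X$, with convex costs that have Lipschitz gradients. Let $C$ and $c$ be the counterexample, and add $\frac N2\operatorname{dist}(x_i,C_i)^2$ to $c_i$. Suppose that the new gap at $x$ is $g\le1$. Testing with the projection $P_Cx$ gives $\|x-P_Cx\|\le K/\sqrt N$. Since $\langle x-P_Cx,x-y\rangle\ge0$ for $y\in C$, the old gap at $P_Cx$ is at most $g+K/\sqrt N$. So $g$ is bounded away from zero when $N$ is large, and Lemma 3.4 applies with $U=[0,\bar X]^n$.

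## 5. CONCLUSION

For smooth integral bifunctions on $L^2$, we have determined when exact and when approximate solutions exist for all convex costs and constraints. Exact solvability is equivalent to blockwise weighted monotonicity, and approximate solvability adds only the one-sided potential blocks. In the Nash–Cournot model the two criteria coincide: either the two-step method converges weakly on every instance, or some instance has no approximate equilibrium. Our counterexamples need a continuum of periods and costs that couple different times. The classification for narrower families of costs remains open.
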